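\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Sil}{\mathrm{Sil}}
\newcommand{\ch}{\mathrm{ch}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\md}{\bar d}

\title{Beyond Local Quality Measures: Algorithms and Limits for Silhouette-Based Cluster Selection from Clustering Hierarchies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A cluster tree can encode exponentially many flat clusterings. The FOSC and FOSC-X frameworks search them exactly, but only for measures that score each cluster in isolation. This excludes the Silhouette, one of the most widely used validity indices. We show that a single change removes the obstacle: each negative Silhouette width $s$ is replaced by $\ln(1+s)$. For any positive dissimilarities and any tree of nested partitions, the resulting index is maximised over all non-horizontal cuts by one minimum cut in a network, and its top-$M$ solutions can be listed in polynomial time. The first solution has a true Silhouette at least that of any other cut, less the average of $s-\ln(1+s)$, counted only at that cut's negative widths. With a fixed additional error, this takes $n^{2+o(1)}$ operations for $n$ observations, about the cost of evaluating one clustering. Among cuts with no negative width, the true Silhouette is maximised exactly.

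We then prove that the logarithm is forced. Assuming the Unique Games Conjecture and $\mathrm{P}\ne\mathrm{NP}$, no polynomial-time algorithm can replace this loss by any smaller continuous function. We also classify all indices that average a non-decreasing Lipschitz function of the log-ratio of separation to cohesion. Each is either solved by our network or NP-hard, and each non-constant one is NP-hard under cluster-count constraints. These lower bounds use general trees and hold for data on the real line. On Average-Linkage dendrograms of Euclidean data, the quadratic order of the loss for small negative widths is optimal unless $\mathrm{P}=\mathrm{NP}$.
\end{abstract}

\section{Introduction}\label{sec:intro}

A standard procedure in cluster analysis is to build a dendrogram, cut it at several heights, and keep the partition with the largest Silhouette \cite{Rousseeuw}. This examines fewer than $n$ candidates for $n$ observations. The same tree may contain exponentially many other partitions, obtained by cutting different branches at different depths. These are the relevant candidates when clusters occur at different scales.

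The Framework for Optimal Selection of Clusters (FOSC) \cite{FOSC} searches this whole space by dynamic programming. Simpson and Campello \cite{FOSCX} recently extended it to FOSC-X, which returns the top-$M$ solutions and accepts limits on the number of clusters. Both require a quality measure that is \emph{local} and \emph{additive}. Simpson and Campello point out that few such measures exist. They also note that applying a separate criterion to a shortlist of extracted partitions gives no optimality over the hierarchy, and they name a larger supply of compatible objectives as the direction for future work.

The Silhouette is the natural test case, and it is the internal index with which they assess their own motivating example. It is not local. An observation is compared with the nearest \emph{other} selected cluster, so a decision in one branch can change scores in every other branch. To our knowledge, no efficient method with a guarantee has been available for optimising it over non-horizontal cuts.

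We show that the lack of locality is harmless, and that the computational difficulty lies entirely in how negative widths are scored. The main contributions, for positive dissimilarities and trees in which the children of a node partition it, are as follows:

\begin{itemize}
\item We give a polynomial-time algorithm whose output $\hat z$ satisfies, for every flat clustering $z$ in the tree,
\begin{equation}\label{eq:guarantee}
\Sil(\hat z)\ \ge\ \Sil(z)-\frac1n\sum_x L\bigl(s_z(x)\bigr),
\qquad
L(s)=\begin{cases}0,&s\ge0,\\ s-\ln(1+s),&s<0,\end{cases}
\end{equation}
where $s_z(x)$ is the Silhouette width of $x$ in $z$. Among clusterings without negative widths, we find the top-$M$ for the Silhouette exactly (Theorem~\ref{thm:sil}). Allowing a fixed additional error in \eqref{eq:guarantee} reduces the cost to $n^{2+o(1)}$ (Theorem~\ref{thm:fast}).

\item We prove that $L$ cannot be lowered. Assuming the Unique Games Conjecture and $\mathrm{P}\ne\mathrm{NP}$, no polynomial-time algorithm achieves \eqref{eq:guarantee} on all trees with a continuous non-negative loss $L'\le L$ other than $L$ itself (Theorem~\ref{thm:optimal}).

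\item We classify the indices that average a non-decreasing Lipschitz function of the log-ratio of separation to cohesion. Extraction from general trees is polynomial if this function is concave and is affine on the negative axis, and NP-hard otherwise. With a prescribed number of clusters, it is NP-hard for every non-constant function (Theorems~\ref{thm:cut} and~\ref{thm:dichotomy}).

\item If all widths are at least $-\theta$, the error in \eqref{eq:guarantee} is at most $\theta^2/2+O(\theta^3)$. For small $\theta$, we show that error $c\theta^2$ is NP-hard to achieve for an absolute constant $c>0$, even on Average-Linkage dendrograms of Euclidean data (Theorem~\ref{thm:linkage}).
\end{itemize}

Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:example} illustrates how cuts in different branches interact. Section~\ref{sec:method} derives the extraction method. Section~\ref{sec:complexity} analyses its running time and proves the lower bounds, with one reduction deferred to Appendix~\ref{app}. Section~\ref{sec:conclusions} concludes.

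\section{Related Work}\label{sec:related}

\subsection{Optimisation-based cluster extraction}

FOSC \cite{FOSC} and FOSC-X \cite{FOSCX} are exact because, for a local and additive measure, the score of a subtree does not depend on the selections outside it. The adaptive cut of Boucherie et al.\ \cite{Adaptive} searches multi-level cuts by simulated annealing, with no bound on the error. Ahmadi et al.\ \cite{Ahmadi} call a clustering \emph{IP-stable} if no observation is closer on average to another cluster than to its own. This is the same as having no negative Silhouette width. They prove that the existence of such a $k$-clustering is NP-hard to decide, and they prune dendrograms greedily to reduce violations. Theorem~\ref{thm:sil}(b) finds the best IP-stable cut of a given tree when the number of clusters is free.

\subsection{The Silhouette as a quality measure}

Batool and Hennig \cite{Batool} optimise the Silhouette over arbitrary partitions by local search, and Lenssen and Schubert \cite{Lenssen} do so for its medoid variant. These methods return local optima. Str\"ang and Dinh \cite{Strang} compute an upper bound on the attainable Silhouette, which no partition need attain.

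\subsection{Minimum cuts and hardness of approximation}

Our network combines Picard's encoding of precedence constraints \cite{Picard} with Ishikawa's encoding of convex interactions between ordered labels \cite{Ishikawa}. Ranked enumeration follows Lawler \cite{Lawler}. The new step is to show that the modified Silhouette has this form on every tree.

Dichotomies between supermodular and NP-hard objectives are familiar from valued constraint satisfaction \cite{Cohen}. In our setting every term must also be generated by mean distances in a single dataset, which is what produces the particular boundary that we find. Theorem~\ref{thm:optimal} starts from the hardness of two-variable linear equations \cite{KKMO,MOO}. It uses the standard label-extended graph and an iterative removal argument of the kind used by Trevisan \cite{Trevisan}. A proof of the Unique Games Conjecture \cite{Khot} has recently been released \cite{UGT}. Granting it, Theorem~\ref{thm:optimal} needs only $\mathrm{P}\ne\mathrm{NP}$.

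\section{Motivating Example}\label{sec:example}

Consider an observation at mean distance $a$ from its own cluster and $b$ from the nearest other cluster, so that its width is $(b-a)/\max(a,b)$. Splitting its own cluster changes $a$, and splitting the neighbouring cluster lowers $b$. Table~\ref{tab:example} shows three ways in which these decisions can interact.

\begin{table}[h]
\centering
\caption{Change in the width of an observation when its own cluster is split.}\label{tab:example}
\begin{tabular}{ccccc}
\toprule
Case & Own split: $a$ & Neighbour's split: $b$ & Neighbour intact & Neighbour split\\
\midrule
1 & $2\to1$ & $8\to4$ & $+1/8$ & $+1/4$\\
2 & $8\to4$ & $2\to1$ & $+1/4$ & $+1/8$\\
3 & $4\to8$ & $2\to1$ & $-1/4$ & $-1/8$\\
\bottomrule
\end{tabular}
\end{table}

In Case~1 the widths are positive, and each split makes the other more attractive. A minimum cut can handle any number of such reinforcing interactions. In Case~2 the widths are negative and the splits compete, as adjacent vertices do in the independent set problem. One might try to rescore negative widths so that Case~2 becomes reinforcing. However, Case~3 visits the same four ratios $b/a$ with the own split reversed, so it would then become competing. The only way out is to make both cases neutral, and the score $\ln(b/a)$ does this.

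\section{Silhouette-Based Extraction}\label{sec:method}

\subsection{Silhouette-type indices}

Let $X$ be a set of $n$ observations with dissimilarities $d(x,y)=d(y,x)>0$ for $x\ne y$. The triangle inequality is not assumed. A \emph{cluster tree} $\T$ has root $C_0=X$, and each internal node $C$ is partitioned by its two or more non-empty children $\ch(C)$. Leaves may contain several observations. Let $N<2n$ be the number of nodes and $H\ge1$ the height.

A \emph{valid clustering} $z$ is a set of nodes, other than $\{C_0\}$, that partitions $X$. Its \emph{split set} $P(z)$ consists of the proper ancestors of its clusters. The map $z\mapsto P(z)$ is a bijection onto the sets of internal nodes that contain $C_0$ and are closed under taking parents.

Write $\md(x,C)$ for the mean of $d(x,y)$ over $y\in C\setminus\{x\}$. For $x\in C\in z$, define
\[
a_z(x)=\md(x,C),\qquad b_z(x)=\min_{C'\in z\setminus\{C\}}\md(x,C'),\qquad t_z(x)=\ln\frac{b_z(x)}{a_z(x)}.
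\]
If $C=\{x\}$ we set $t_z(x)=0$, following the usual convention. The Silhouette width is $s_z(x)=\sigma(t_z(x))$, where $\sigma(t)=1-e^{-t}$ for $t\ge0$ and $\sigma(t)=e^t-1$ for $t\le0$.

A \emph{score} is a non-decreasing Lipschitz function $\psi:\mathbb R\to\mathbb R$. It defines the index
\[
Q_\psi(z)=\frac1n\sum_{x\in X}\psi\bigl(t_z(x)\bigr),
\]
and the Silhouette is $\Sil=Q_\sigma$. We call $\psi$ \emph{admissible} if it is concave on $\mathbb R$ and affine on $(-\infty,0]$. The score $\sigma$ is not admissible, but the following one is:
\begin{equation}\label{eq:psistar}
\psi^*(t)=1-e^{-t}\quad(t\ge0),\qquad \psi^*(t)=t\quad(t\le0).
\end{equation}
It satisfies $\psi^*(t)=\sigma(t)-L(\sigma(t))\le\sigma(t)$.

Our algorithms count arithmetic operations, logarithms and evaluations of $\psi$ at unit cost. On rational inputs, rounding gives \eqref{eq:guarantee} with any additional error $\varepsilon$ in a number of bit operations polynomial in the input length and $\log(1/\varepsilon)$.

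\subsection{Separation and cohesion}

Both of the properties that we need follow from averaging. For an internal node $C$, let
\[
w_x(C)=\min\{\md(x,C'):\ C'\in\ch(C),\ x\notin C'\}.
\]

\begin{lemma}\label{lem:b}
For every valid clustering $z$, we have $b_z(x)=\min_{C\in P(z)}w_x(C)$.
\end{lemma}

\begin{proof}
Each cluster of $z$ is a child of a node in $P(z)$, so the minimum is at most $b_z(x)$. Conversely, a child $C'\not\ni x$ of a node in $P(z)$ is a union of clusters of $z$ that do not contain $x$. Hence $\md(x,C')$ is a weighted mean of numbers that are at least $b_z(x)$.
\end{proof}

Separation therefore never increases as the clustering is refined. Cohesion can move either way, but it increases only for observations whose width is then negative. For $x$ in a non-singleton cluster $C\in z$, let $\underline a_z(x)$ be the minimum of $\md(x,C')$ over $C'=C$ and the ancestors of $C$.

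\begin{lemma}\label{lem:a}
If $\underline a_z(x)<a_z(x)$, then $b_z(x)<\underline a_z(x)$. Consequently, if $\psi$ is admissible with slope $\kappa$ on $(-\infty,0]$, then
\begin{equation}\label{eq:decomp}
\psi\bigl(t_z(x)\bigr)=\psi\Bigl(\ln\frac{b_z(x)}{\underline a_z(x)}\Bigr)-\kappa\ln\frac{a_z(x)}{\underline a_z(x)}.
\end{equation}
\end{lemma}

\begin{proof}
Suppose that $\underline a_z(x)=\md(x,C')<a_z(x)$. This number is a mean, with positive weights, of $a_z(x)$ and the mean distances from $x$ to the other clusters of $z$ inside $C'$. One of the latter is therefore below $\underline a_z(x)$. Both arguments of $\psi$ in \eqref{eq:decomp} are then negative, which gives the identity. If $\underline a_z(x)=a_z(x)$, the identity is trivial.
\end{proof}

The last term in \eqref{eq:decomp} depends only on $x$ and its own cluster, so it is local. The first term couples two quantities that are both monotone under refinement.

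\subsection{Decomposition of the objective}

Fix an admissible $\psi$ and an observation $x$. Let $C_0=C^0_x\supset\dots\supset C^h_x$ be the nodes containing $x$. Let $\beta_1>\dots>\beta_r$ be the distinct values of $\ln w_x(C)$ over all internal nodes. For non-singleton $C^i_x$, put
\[
\alpha_i=\min_{l\le i}\ln\md(x,C^l_x),\qquad
F_x(i,j)=\psi(\beta_j-\alpha_i)-\kappa\bigl(\ln\md(x,C^i_x)-\alpha_i\bigr).
\]
If $C^h_x=\{x\}$, put $F_x(h,j)=\psi(0)$. For a valid clustering $z$, define $i_x$ and $j_x$ by $C^{i_x}_x\in z$ and $\ln b_z(x)=\beta_{j_x}$. By Lemmas~\ref{lem:b} and~\ref{lem:a}, $\psi(t_z(x))=F_x(i_x,j_x)$.

For $1\le i\le h$ and $2\le j\le r$, let
\[
\Delta_x(i,j)=F_x(i,j-1)-F_x(i,j),\qquad c_x(i,j)=\Delta_x(i,j)-\Delta_x(i+1,j),
\]
with $\Delta_x(h+1,j)=0$. For a singleton, $\Delta_x(i,j)=0$. Otherwise $\Delta_x(i,j)$ is the increment of $\psi$ over $[\beta_j-\alpha_i,\beta_{j-1}-\alpha_i]$, which is non-negative. As $i$ increases this interval can only move to the right, so by concavity the increment cannot grow. Hence $c_x(i,j)\ge0$. Telescoping in both indices gives
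\begin{equation}\label{eq:telescope}
\psi\bigl(t_z(x)\bigr)=F_x(i_x,1)-\sum_{j=2}^{j_x}\ \sum_{i=i_x}^{h}c_x(i,j).
\end{equation}

We may also include any local quality values $q(C)$, such as Stability or a penalty per cluster. For a node $C$ at depth $i\ge1$, define
\[
\tilde q(C)=q(C)+\sum_{x\in C}F_x(i,1),\qquad
g(C)=\sum_{C'\in\ch(C)}\tilde q(C')-\tilde q(C)\quad\text{if $C$ is internal}.
\]
Then $\sum_{C\in z}\tilde q(C)$ equals a constant plus the sum of $g$ over $P(z)\setminus\{C_0\}$.

\subsection{Overall algorithmic procedure}

The network has one vertex for each internal node, with $C_0$ as the source. All leaves are identified with a single sink. Each observation $x$ has further vertices $v_{x,1},\dots,v_{x,r}$. The arcs are as follows.
\begin{enumerate}
\item Each internal $C\ne C_0$ has an arc of infinite capacity to its parent.
\item For each internal $C\neq C_0$, there is an arc of capacity $g(C)$ from the source to $C$ if $g(C)>0$, and an arc of capacity $-g(C)$ from $C$ to the sink otherwise.
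\item There are arcs of infinite capacity $C\to v_{x,j}$ whenever $\ln w_x(C)=\beta_j$, and $v_{x,j}\to v_{x,j-1}$ for $j\ge2$.
\item There is an arc $v_{x,j}\to C^i_x$ of capacity $c_x(i,j)$.
\end{enumerate}
The algorithm computes a minimum cut. It returns the clustering whose split set consists of the internal nodes on the source side.

\subsection{Correctness}

\begin{theorem}\label{thm:cut}
Let $\psi$ be admissible and let $q$ be arbitrary. One minimum cut in a network with $O(nN)$ vertices and $O(nNH)$ arcs gives a valid clustering that maximises
$nQ_\psi(z)+\sum_{C\in z}q(C)$.
The top-$M$ valid clusterings are obtained from $O(MN)$ such cuts.
\end{theorem}

\begin{proof}
By the first family of arcs, the internal nodes on the source side of a finite cut form $P(z)$ for a valid clustering $z$. Fix $z$. By Lemma~\ref{lem:b}, the third family forces $v_{x,j}$ onto the source side exactly when $j\le j_x$. All finite arcs at $v_{x,j}$ are outgoing, so it is optimal to put the other such vertices on the sink side.

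The node $C^i_x$ is on the sink side exactly when $i\ge i_x$. Thus the fourth family contributes the double sum in \eqref{eq:telescope} for each $x$. The second family contributes a constant minus $\sum_{C\in z}\tilde q(C)$. The cheapest cut corresponding to $z$ therefore has capacity equal to a constant minus the objective.

For the top-$M$ list we use Lawler's scheme \cite{Lawler}. After the best solution of a subproblem is output, its other solutions are divided according to the first internal node at which their split sets differ from it. Each of these at most $N$ subproblems fixes the side of some vertices, which is enforced by infinite arcs. The next output is the best solution among all pending subproblems.
\end{proof}

\begin{theorem}\label{thm:sil}
For every cluster tree and all positive dissimilarities, the following can be computed in time polynomial in $n$ and $M$:
\begin{enumerate}
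\item[(a)] a valid clustering $\hat z$ satisfying \eqref{eq:guarantee} for every valid clustering $z$;
\item[(b)] the $M$ valid clusterings of largest Silhouette among those with no negative width, or all of these if there are fewer than $M$.
\end{enumerate}
\end{theorem}

\begin{proof}
For (a), let $\hat z$ maximise $Q_{\psi^*}$. Then $\Sil(\hat z)\ge Q_{\psi^*}(\hat z)\ge Q_{\psi^*}(z)$, and the last expression is the right-hand side of \eqref{eq:guarantee}.

For (b), let $\gamma$ be the least positive value of $\ln\md(x,C)-\ln\md(x,C')$ over all observations and nodes, or $1$ if there is none. Change the slope of $\psi^*$ on the negative axis to $\max(1,n/\gamma)$. The resulting score $\psi$ is admissible. An observation with negative width now contributes at most $-n$, and every observation contributes less than $1$. Hence $Q_\psi(z)<0$ if $z$ has a negative width, and $Q_\psi(z)=\Sil(z)\ge0$ otherwise. The ranking by $Q_\psi$ therefore begins with the required clusterings, in the required order.
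\end{proof}

To see the size of the error in (a), suppose that in a Silhouette-optimal clustering $5\%$ of the widths are negative and none is below $-0.2$. Then $\hat z$ is within $0.05\,L(-0.2)<0.0012$ of the optimum.

\section{Computational Complexity}\label{sec:complexity}

\subsection{Almost quadratic running time}

Evaluating the Silhouette of one clustering from its definition takes order $n^2$ operations. Searching the whole tree costs little more.

\begin{theorem}\label{thm:fast}
Suppose that the largest dissimilarity is at most $2^{n^{O(1)}}$ times the smallest. For $0<\varepsilon<1$, a clustering satisfying \eqref{eq:guarantee} with additional error $\varepsilon$ can be found in $(n^2/\sqrt\varepsilon)^{1+o(1)}$ operations.
\end{theorem}

\begin{proof}
For an integer $K\geq 2$, interpolate $\psi^*$ linearly between the knots $\tau_l=2\ln(K/l)$, $1\le l\le K$. Leave it unchanged on the negative axis and make it constant beyond $\tau_1$. The resulting $\psi$ is admissible. The interval $[\tau_{l+1},\tau_l]$ has length at most $2/l$, and $|(\psi^*)''|\le4l^2/K^2$ on it. The interpolation error is thus at most $2/K^2$, and the error beyond $\tau_1$ is at most $1/K^2$. Take $K=\lceil4/\sqrt\varepsilon\rceil$, so that $|\psi-\psi^*|\le\varepsilon/8$.

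Fix $x$. For $i\le h-2$, the capacity $c_x(i,j)$ is a mixed second difference of $\psi$. It vanishes unless, for some knot $\tau$, the open intervals $(\beta_j,\beta_{j-1})$ and $(\alpha_{i+1}+\tau,\alpha_i+\tau)$ meet. For each $\tau$, these are two ordered families of disjoint intervals. They have at most $h+r$ intersecting pairs, which a merge finds. The rows $i\ge h-1$ add at most $2r$ arcs. The network therefore has $E=O(nNK)$ non-zero arcs.

All values $\md(x,C)$ are computed bottom-up in $O(n^2)$ operations and sorted in $O(n^2\log n)$. Rounding capacities to multiples of $\varepsilon n/(4E)$ changes any finite cut by at most $\varepsilon n/4$. After scaling, the capacities are integers polynomial in $n/\varepsilon$. A minimum cut with polynomially bounded integer capacities can be computed in time almost linear in the size of the network \cite{Chen,Brand}. The total error is at most $2(\varepsilon/8+\varepsilon/4)<\varepsilon$.
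\end{proof}

\subsection{Encoding constraints on the real line}\label{sec:schemes}

Our next two reductions share a construction. Large groups of nearly coincident observations carry the objective, while a few single observations control their cohesion and separation.

A \emph{scheme} is a cluster tree on objects of three kinds, all with rational parameters:
\begin{itemize}
\item a \emph{site} $j$ has a position $p_j$ and a positive integer weight $\omega_j$;
\item an \emph{anchor} has a positive strength;
\item a \emph{beacon} is assigned to a site $j$ and has a positive offset from $p_j$.
\end{itemize}
Each leaf is one beacon, one anchor, or one site together with one anchor. Each internal node contains a site. Each site has a beacon that is a child of the root. Finally, $|p_j-p_k|\ge R_j+R_k$ for $j\ne k$, where $R_j$ is the largest offset of a beacon of $j$.

For a valid clustering $z$ and a site $j\in C\in z$, define
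\begin{equation}\label{eq:site}
a_j=\frac{\sum_{k\in C}\omega_k|p_j-p_k|+\text{total strength of the anchors in }C}{\sum_{k\in C}\omega_k},
\end{equation}
where $k$ ranges over sites. Let $b_j$ be the least offset among the beacons of $j$ that are singleton clusters of $z$. Put $t_j=\ln(b_j/a_j)$ and $V_\psi(z)=\sum_j\omega_j\psi(t_j)$.

The \emph{size} $\Pi$ of a scheme is an upper bound on the number of objects, the total weight, the absolute values of all parameters, and a common denominator $Z$ of the parameters.

\begin{lemma}\label{lem:line}
Given a scheme and $0<\xi<1$, one can construct an integer $Y$ and a set of distinct rational points on the line, with the same tree, in time polynomial in $\Pi/\xi$. Site $j$ is represented by $Y\omega_j$ observations. In every valid clustering, these have $|t_z(x)-t_j|\le\xi$, and the other observations together have $\sum(1+|t_z(x)|)\le\xi Y$. In particular, for every score $\psi$,
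\[
nQ_\psi(z)/Y=V_\psi(z)+O_\psi(\Pi\xi).
\]
\end{lemma}

\begin{proof}
Place $Y\omega_j$ observations at $p_j$. Place one at $p_j+\beta$ for each beacon of $j$ with offset $\beta$, and one at $\alpha Y$ for each anchor of strength $\alpha$. Then shift the $i$th observation by $i/(2nZY)$. All distances lie between $1/(2nZY)$ and $O(\Pi Y)$, so every $|t_z(x)|$ is $O(\log(\Pi Y))$.

Let $x$ represent site $j$. For any node $C$ containing a site, $\md(x,C)$ equals the right-hand side of \eqref{eq:site} up to an error $\Pi^{O(1)}/Y$. That expression is at least $\Pi^{-2}$ if $j\in C$, and at least $R_j$ if $j\notin C$. Before the shifts, beacons of other sites are at distance at least $R_j$ from $x$, and so are all anchors when $Y$ is large. Since $\Pi^{-1}\le b_j\le R_j$, we obtain $t_z(x)=t_j+O(\Pi^{O(1)}/Y)$. At most $\Pi$ observations do not represent sites. It suffices to let $Y$ be a large enough fixed power of $\lceil2\Pi/\xi\rceil$.
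\end{proof}

We build schemes from \emph{chains}. A chain has a weight $\omega$ and values $A(0)>\dots>A(h)>0$. It consists of nodes $C^0\supset\dots\supset C^h$, where $C^0$ is a child of the root. The leaf $C^h$ holds a site of weight $\omega$ and an anchor of strength $\omega A(h)$. The children of $C^{i-1}$ are $C^i$, an anchor of strength $\omega(A(i-1)-A(i))$, and any beacons \emph{released at level $i$}. Beacons released at level $0$ are children of the root.

A valid clustering chooses, independently for each chain, a \emph{level} $\iota\in\{0,\dots,h\}$ with $C^\iota\in z$. The site of that chain then has $a_j=A(\iota)$.

A site \emph{watches} a chain $w$ through $B(0)\ge B(1)\ge\cdots$ if, for each $i$, it has a beacon of offset $B(i)$ released at level $i$ of $w$. If its beacons arise from watching a set $W$ of chains through $B$, then $b_j=B(\max_{w\in W}\iota_w)$. Unless stated otherwise, sites are spaced far enough apart to meet the separation condition. All schemes below have polynomial size.

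\subsection{Classification of Silhouette-type indices}

\begin{theorem}\label{thm:dichotomy}
Fix a score $\psi$. The following hold even for points on the real line, with the cluster tree given as part of the input.
\begin{enumerate}
\item[(a)] If $\psi$ is not admissible, finding a valid clustering that maximises $Q_\psi$ is NP-hard.
\item[(b)] If $\psi$ is not constant, finding one that maximises $Q_\psi$ subject to $|z|=k$, with $k$ in the input, is NP-hard.
\end{enumerate}
\end{theorem}

\begin{proof}
In both parts $\psi$ is not constant. Choose rationals $0<r_0<r_1$ with $g=\psi(\ln r_1)-\psi(\ln r_0)>0$. We omit additive constants, and use two devices of arbitrary weight $\omega$.

A \emph{gain chain} has $A=(1/r_0,1/r_1)$, and its site has a single beacon of offset $1$. It contributes $\omega g\iota$ to $V_\psi$. A \emph{loss site} for a set $W$ is a chain with $h=0$ and $A(0)=1$ that watches $W$ through $(r_1,r_0)$. It contributes $-\omega g\max_{w\in W}\iota_w$.

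\medskip\noindent\emph{Part (b).}
Given a graph $G$ and an integer $c$, take a unit gain chain for each vertex and a unit loss site for the endpoints of each edge. Let each loss site also watch all other vertices through $(r_1,r_1)$. This does not change its value, and it makes each split add exactly $|E(G)|+1$ clusters. A suitable $k$ then forces exactly $c$ vertices to have level $0$. Under this constraint, $V_\psi$ is a constant plus $g$ times the number of edges among these vertices. By Lemma~\ref{lem:line} with inverse-polynomial $\xi$, an optimal clustering reveals whether $G$ has a clique of size $c$.

\medskip\noindent\emph{Part (a).}
We first construct a \emph{conflict node} $e$. It is a child of the root with a level $\iota_e\in\{0,1\}$ that records whether it is split, and splitting it may release beacons. Its sites contribute $F(\iota_e,\iota_w)$ for a chosen chain $w$, where $F$ is non-decreasing in $\iota_e$ and
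\[
J=F(1,0)+F(0,1)-F(0,0)-F(1,1)>0.
\]

Suppose that $\psi$ is not concave. By continuity, there are rationals $r>0$ and $\mu>1$ with $\psi(\ln r\mu)+\psi(\ln(r/\mu))>2\psi(\ln r)$. A chain with $A=(1,1/\mu)$ watching $w$ through $(r,r/\mu)$ has the required properties.

Otherwise $\psi$ is concave but not affine on the negative axis. Then there are rationals $r>0$ and $\mu>1$ with $r\mu<1$ and $\psi(\ln r\mu)+\psi(\ln(r/\mu))<2\psi(\ln r)$. Give $e$ two leaves containing sites:
\begin{itemize}
\item the first has weight $1$ and an anchor of strength $\mu$, and watches $w$ through $(r\mu,r)$;
\item the second has weight $\omega$, an anchor of strength $\alpha=r_0/(2r_1)$, and a single beacon of offset $r_0/(2\omega)$.
\end{itemize}
Place the two sites at distance $1-(\mu+\alpha-1)/\omega$. This meets the separation condition for large $\omega$, since $r\mu<1$. By \eqref{eq:site}, splitting $e$ changes $a_j$ from $1$ to $\mu$ at the first site, which gives $J>0$. At the second site it changes $a_j$ from at least $1/(2\omega)$ to $\alpha/\omega$. There $b_j/a_j$ rises from at most $r_0$ to $r_1$, independently of $w$. The resulting gain is at least $\omega g$, so $F$ is non-decreasing in $\iota_e$ for a large constant $\omega$.

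In either case, multiply the weights and strengths by an integer so that $J>g$. Fix an integer $K$ with $Kg>\max F-\min F$.

Now let $G$ be a cubic graph, and give each vertex a gain chain of weight $3K$. For each ordered pair $(v,w)$ of adjacent vertices, add a conflict node $e$ for $w$ and a loss site of weight $K$ for $\{v,e\}$. Together with one third of the gain of $v$, these contribute
\[
F(\iota_e,\iota_w)-Kg\,\mathbf 1[\iota_e>\iota_v].
\]
Setting $\iota_e=\iota_v$ never decreases this expression. After doing so,
\[
V_\psi=\text{const}+\lambda|I|-2J\,e(I),
\]
where $I=\{v:\iota_v=1\}$ and $e(I)$ counts the edges inside $I$. By adding weight to the gain chains, or adding loss sites for single vertices, we can arrange that $g\le\lambda<2g<2J$.

Removing from $I$ a vertex with a neighbour in $I$ now increases $V_\psi$. Any clustering within $g/2$ of the maximum of $V_\psi$ thus yields a maximum independent set of $G$, which is NP-hard to find \cite{Alimonti}. Lemma~\ref{lem:line} completes the reduction.
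\end{proof}

\subsection{Optimality of the loss}

Theorem~\ref{thm:dichotomy} rules out exact optimisation of the Silhouette. It leaves open whether another method could give a better guarantee than \eqref{eq:guarantee}, at least for some range of widths. We now show that no such improvement is possible.

We use the following result of Khot, Kindler, Mossel and O'Donnell \cite{KKMO}, which relies on \cite{MOO}. Assume the Unique Games Conjecture, and fix $D\ge2$, $0<\varrho<1$ and $\zeta>0$. For systems of equations $y_u-y_v=c\pmod D$, it is NP-hard to distinguish optimal value at least $\varrho+(1-\varrho)/D-\zeta$ from optimal value at most $D\Pr[G_1\ge\tau,\,G_2\ge\tau]+\zeta$. Here the value is the satisfied fraction of equations, $G_1,G_2$ are jointly Gaussian standard variables with correlation $\varrho$, and $\Pr[G_1\ge\tau]=1/D$. Weights on equations can be replaced by repetitions, with the rounding absorbed into $\zeta$.

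Write $G_2=\varrho G_1+\sqrt{1-\varrho^2}\,G_3$ with $G_3$ independent of $G_1$. If $\tau\le G_1\le\tau+\sqrt{1-\varrho}$ and $G_3<-1$, then $G_2<\tau$. Hence $\Pr[G_1\ge\tau>G_2]=\Omega_D(\sqrt{1-\varrho})$, and we obtain the form that we need:

\begin{quote}
$(\ast)$\ For each $D\geq2$ there is $c_D>0$ such that, for every sufficiently small fixed $\varepsilon$, it is NP-hard to distinguish systems in which some assignment violates at most a fraction $\varepsilon$ of the equations from systems in which every assignment violates at least a fraction $c_D\sqrt\varepsilon$.
\end{quote}

\begin{theorem}\label{thm:optimal}
Assume the Unique Games Conjecture and $\mathrm{P}\ne\mathrm{NP}$. Let $L'$ be continuous on $(-1,1)$, with $0\le L'\le L$ and $L'\ne L$. No polynomial-time algorithm, given points on the real line and a cluster tree, always returns a valid clustering $\hat z$ such that
\[
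\Sil(\hat z)\ \ge\ \Sil(z)-\frac1n\sum_xL'\bigl(s_z(x)\bigr)-\frac1n
\qquad\text{for every valid clustering }z.
\]
\end{theorem}

The idea is to arrange chains in cycles, around which the log-ratios sum to zero. A cycle with equal levels scores zero. A cycle that climbs in small steps and then falls in one large step scores almost zero under $\psi^*$, but scores a positive amount under any improved guarantee. An algorithm with that guarantee must therefore make some cycles non-constant, and their phases reveal a solution of the linear system.

\begin{proof}
Suppose that such an algorithm exists, and put $\chi(t)=\sigma(t)-L'(\sigma(t))$. Then $\chi\ge\psi^*$ everywhere. By continuity, there are $\eta,T>0$ and a non-empty open interval $I\subset(-T,0)$ on which $\chi\ge\psi^*+\eta$. Choose a prime $D$ with $T^2/(D-1)\le\eta$. Then choose $\delta>0$ with $e^\delta$ rational and $-(D-1)\delta\in I$. This gives $(D-1)\delta^2\le\eta$. Define the constants
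\[
K=\lceil(D+2)/\eta\rceil,\qquad \gamma=\sigma(D\delta)-\sigma((D-1)\delta)>0.
\]

\medskip\noindent\emph{Construction.}
Take a system of $m\ge1$ equations modulo $D$ and an integer $1\le F\le m$, such that some assignment violates at most $F$ equations. Let $\deg u\ge1$ be the number of occurrences of variable $u$.

Every chain has levels $0,\dots,D-1$ and values $A(i)=e^{-\delta i}$. The site of chain $j$ watches a set $W_j$ through $B(i)=e^{o_j-\delta i}$, where $o_j\in\{0,D\delta\}$. Thus
\[
t_j=o_j+\delta\Bigl(\iota_j-\max_{w\in W_j}\iota_w\Bigr).
\]
For every $p\in\mathbb Z_D$ we create the following chains.
\begin{itemize}
\item Each variable $u$ has a \emph{main chain} $(u,p)$, with weight $\Omega$ and $o_j=0$. It watches itself and the chains declared subordinate to it below.
\item Each variable $u$ has a \emph{cycle chain}, with weight $KF\deg u$ and $o_j=0$. It watches $(u,p)$ and is subordinate to $(u,p+1)$.
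\item Each equation $y_u-y_v=c$ has an \emph{equation chain}, with weight $m$ and $o_j=D\delta$. It watches, and is subordinate to, both $(u,p+c)$ and $(v,p)$.
\end{itemize}
Let $\Omega$ be the least integer for which $\Omega|\sigma(-\delta)|$ exceeds the total weight of the cycle and equation chains. Put $V_0=m^2D\,\sigma(D\delta)$. For a valid clustering, let $f_u(p)$ denote the level of $(u,p)$.

\medskip\noindent\emph{The value that the algorithm must reach.}
Let $y$ violate at most $F$ equations, and set $f_u(p)=(p-y_u)\bmod D$. Give each cycle or equation chain the least level among the main chains to which it is subordinate. Call this clustering $z$.

All main sites have $t_j=0$. Among the cycle sites of $u$, there are $D-1$ with $t_j=\delta$ and one with $t_j=-(D-1)\delta\in I$. The sum of $\psi^*+\eta\mathbf 1_I$ over these $D$ values is at least
\[
(D-1)(\delta-\delta^2/2)-(D-1)\delta+\eta\ \ge\ \eta/2.
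\]
Since the degrees sum to $2m$, the cycle sites contribute at least $KFm\eta$ in total. The sites of a satisfied equation have $t_j=D\delta$, and those of a violated equation have $t_j>0$. The equation sites therefore contribute at least $V_0-mDF$. The overall total is at least $V_0+2$.

Apply Lemma~\ref{lem:line} with a sufficiently small inverse-polynomial $\xi$. Because $\psi^*$ is Lipschitz and $I$ is open, the resulting dataset has $Y^{-1}\sum_x\chi(t_z(x))\ge V_0+1$. The assumed guarantee then gives $n\Sil(\hat z)/Y\ge V_0+1-1/Y$. By the lemma again,
\begin{equation}\label{eq:beats}
V_\sigma(\hat z)>V_0.
\end{equation}

\medskip\noindent\emph{Decoding the output.}
From now on, levels refer to $\hat z$. Main sites always have $t_j\le0$. If a chain had a higher level than a main chain to which it is subordinate, that main site would have $t_j\le-\delta$. The choice of $\Omega$ would then give $V_\sigma(\hat z)<0$, contrary to \eqref{eq:beats}. So this does not occur.

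Let $U$ be the set of variables $u$ for which $f_u$ is not constant, and let $m_U$ count the equations involving $U$. Cycle sites of variables outside $U$ have $t_j\le0$. Those of variables in $U$ contribute at most their total weight, which is at most $2KFD\,m_U$.

Call an equation $y_u-y_v=c$ \emph{broken} if $f_u(p+c)\ne f_v(p)$ for some $p$. Its $p$th site has $t_j\le D\delta-\delta|f_u(p+c)-f_v(p)|$. If $m_{\mathrm{br}}$ equations are broken, the equation sites therefore contribute at most $V_0-m\gamma\,m_{\mathrm{br}}$. By \eqref{eq:beats},
\begin{equation}\label{eq:round}
m_U\ge1\qquad\text{and}\qquad m_{\mathrm{br}}<\frac{2KD}{\gamma}\,F\,\frac{m_U}{m}.
\end{equation}

For $u\in U$, the $D$ cyclic shifts of $f_u$ are distinct, because $D$ is prime. Let $\hat y_u$ be the shift for which the sequence $(f_u(p+\hat y_u))_{p=0}^{D-1}$ is lexicographically least. An unbroken equation involving $U$ has $f_v(\cdot)=f_u(\cdot+c)$. Both its variables then lie in $U$, and $\hat y_u-\hat y_v=c$. Thus $\hat y$ satisfies all but at most $m_{\mathrm{br}}$ of the equations involving $U$.

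\medskip\noindent\emph{Iteration.}
Start with a system of $m_0\ge1/\varepsilon$ equations of the first kind in $(\ast)$, and set $F=\lceil\varepsilon m_0\rceil$. Fix $\hat y$ on $U$, delete the equations involving $U$, and repeat with the same $F$ until at most $F$ equations remain. Each remaining system still has an assignment violating at most $F$ equations, so \eqref{eq:round} applies in every round. Assign any remaining variables arbitrarily.

Let $m_0>m_1>\cdots$ be the successive numbers of equations. Each ratio $(m_i-m_{i+1})/m_i$ except the last is at most $\ln(m_i/m_{i+1})$, and the last is at most $1$. The final assignment therefore violates at most
\[
F+\frac{2KD}{\gamma}\,F\Bigl(1+\ln\frac{m_0}{F}\Bigr)=O\bigl(\varepsilon\ln(1/\varepsilon)\bigr)\,m_0
\]
equations. The implied constant and $D$ depend only on $L'$. For small enough $\varepsilon$, this is below $c_D\sqrt\varepsilon\,m_0$. Running the procedure, and rejecting if it stalls or exceeds this bound, decides the problem in $(\ast)$ in polynomial time.
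\end{proof}

\subsection{Average-Linkage hierarchies}

The trees above were designed for the reductions. The difficulty also arises in trees produced by a standard algorithm.

\begin{theorem}\label{thm:linkage}
There are constants $c,\theta_0>0$ such that, for every rational $0<\theta\le\theta_0$, it is NP-hard to find a valid clustering whose Silhouette is within $c\theta^2$ of the maximum. This holds even when $d$ is a Euclidean distance matrix (of unrestricted dimension), $\T$ is its full Average-Linkage dendrogram, and every width in every valid clustering is at least $-\theta$.
\end{theorem}

On these instances, Theorem~\ref{thm:sil}(a) has error at most $L(-\theta)=\theta^2/2+O(\theta^3)$, so the two bounds agree up to a constant factor. The proof is given in Appendix~\ref{app}.

\section{Conclusions}\label{sec:conclusions}

Exact extraction from a hierarchy does not require a local quality measure. Once negative widths are scored logarithmically, the Silhouette can be optimised over all non-horizontal cuts, ranked to give the top-$M$ alternatives, and added to any measure accepted by FOSC. Under the stated complexity assumptions, the resulting guarantee for the original Silhouette cannot be improved at any width without being weakened at another. The two features of FOSC-X behave differently in this setting: top-$M$ enumeration carries over, whereas cluster-count constraints make the problem NP-hard.

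Some limitations remain. Observations designated as noise can be included as singleton clusters, but deleting them before computing the Silhouette invalidates the averaging arguments, and that convention is not covered. Theorems~\ref{thm:dichotomy} and~\ref{thm:optimal} use non-binary trees that do not come from a linkage method. For Average-Linkage we determine only the order of the loss for small widths, and better guarantees may be possible for linkage hierarchies in fixed dimension. Finally, our results concern optimisation of the index. How well the extracted clusterings agree with external labels is a matter for experiments, which we have not carried out.

\appendix
\section{Proof of Theorem~\ref{thm:linkage}}\label{app}

Maximum independent set is APX-hard on cubic graphs \cite{Alimonti}, and its optimum $\alpha(G)$ is at least $|V(G)|/4$. Hence, for some $\gamma_0>0$, it is NP-hard to find an independent set of size at least $\alpha(G)-\gamma_0|V(G)|$.

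Put $\rho=\theta/8$. We first choose a large constant $m$, and then take $\theta_0$ small in terms of $m$. All implied constants below are absolute.

\subsection*{The dataset}

Each vertex $v$ of a cubic graph $G$ has a \emph{group} consisting of three \emph{blocks} $L_v,R_v,A_v$ of $m$ observations each. Write $B_v=L_v\cup R_v$. For each neighbour $w$, the block $L_v$ contains a \emph{probe} $x_{vw}$ and its \emph{partner} $x'_{vw}$. These six observations are distinct, and we call them \emph{special}.

Set $d=1-\rho u$ off the diagonal, where the symmetric similarity $u$ is defined as follows for a parameter $q\in[2,3]$.
\begin{center}
\begin{tabular}{lc}
\toprule
Pair & $u$\\
\midrule
A probe and its partner & $8$\\
Any other pair within a block & $6$\\
$L_v$ and $R_v$ & $q$\\
$A_v$ and $B_v$ & $1$\\
$x_{vw}$ and $L_w$ & $7$\\
$x_{vw}$ and $R_w$ & $6$\\
All remaining pairs & $0$\\
\bottomrule
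\end{tabular}
\end{center}
Distances lie in $[1-\theta,1]$, so widths lie in $[-\theta,\theta]$. Let $\Gamma$ have diagonal entries $1$ and off-diagonal entries $1-d(x,y)^2\in[0,16\rho]$. Each row has at most $6m$ non-zero entries, so $\Gamma$ is positive definite when $96m\rho<1$. Vectors with Gram matrix $\Gamma/2$ realise $d$ as a Euclidean distance.

\subsection*{The dendrogram}

Average-Linkage merges the two clusters of largest mean similarity. It first joins every probe to its partner. After this, two clusters in the same block have mean similarity $6$, and two clusters in different blocks of one group have at most $3$. Two clusters in different groups have at most $7\cdot\frac34<6$, since each non-zero entry between them involves a probe, and probes form at most half of any cluster.

Merges within blocks preserve these bounds, so all blocks are formed next. Blocks of different groups have mean similarity at most $14/m<1$. The algorithm therefore forms the sets $B_v$, and then the groups, before joining any two groups. This holds however ties are broken.

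\subsection*{Canonical clusterings}

For $I\subseteq V(G)$, let $z_I$ consist of every $A_v$, of $L_v$ and $R_v$ for $v\in I$, and of $B_v$ for $v\notin I$. An observation that is not a probe has mean similarity at most $7/m$ to each block of another group. Its nearest other cluster is therefore in its own group, with mean similarity $1$ or $q$. Its width depends only on whether its own vertex is in $I$.

The probe $x_{vw}$ has $b=1-7\rho$ if $w\in I$, and $b=1-6.5\rho$ otherwise. If $v\in I$, it has $a=a_1=1-(6+\frac2{m-1})\rho$. If $v\notin I$, it has $a=a_0$, where $1.5\rho\le a_0-a_1\le5\rho$. In every case $b<a$, so its width is $b/a-1$. Summing over the two probes of each edge gives
\begin{equation}\label{eq:canonical}
n\,\Sil(z_I)=\text{const}+\lambda|I|-J\,e(I),\qquad J=\rho\Bigl(\frac1{a_1}-\frac1{a_0}\Bigr)=\Theta(\rho^2).
\end{equation}

For a non-special observation, consider its mean similarity to its own cluster minus that to the nearest other cluster. This difference is $5$ in $A_v$. In $B_v$, it is $6-q$ if $v\in I$, and $2+q/2+O(1/m)$ otherwise. The width is this difference multiplied by $\rho/b$, where $1-8\rho\le b\le1$. It follows that
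\[
\lambda=m\rho(8-3q)+O(\rho+m\rho^2).
\]
Thus $\lambda>J$ at $q=2$ and $\lambda<0$ at $q=3$. By continuity we can fix a rational $q$, independent of $G$, with $J/2<\lambda<J$.

The same values show that, in any $z_I$, each non-special width is at least $2\rho$. They also show that the widths in each group sum to at least
\begin{equation}\label{eq:group}
m\rho\min(17-2q,\,9+q)-O(\rho)\ \ge\ 11m\rho-O(\rho).
\end{equation}

\subsection*{Arbitrary clusterings}

Given a valid clustering $z$, let $I=\{v:B_v\in P(z)\}$. We claim that $\Sil(z_I)\ge\Sil(z)$. Call a group \emph{irregular} if the clusters meeting it differ between $z$ and $z_I$. There are two kinds.

First, the whole group may lie in one cluster of $z$. Since all distances are at most $1$, each of its widths is at most $1-a$. This is at most $\rho/(3m-1)$ times the corresponding row sum of $u$. The widths of the group therefore sum to at most
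\[
\rho\,\frac{(22+2q)m^2+O(m)}{3m-1}\ \le\ \frac{28}{3}m\rho+O(\rho).
\]
By \eqref{eq:group}, this sum increases by at least $\frac53m\rho-O(\rho)$ in $z_I$.

Second, some block of the group may be split in $z$. A non-special observation in that block is either a singleton or has $b\le1-6\rho=a$. Its width is at most $0$ in $z$ and at least $2\rho$ in $z_I$. These observations gain at least $2(m-6)\rho$ in total.

Now consider an observation that is not a probe and has the same cluster in $z$ and $z_I$. Its nearest other cluster in $z_I$ lies in its own group and is a union of clusters of $z$. By averaging, its width does not decrease from $z$ to $z_I$. The same holds for a probe $x_{vw}$ if neither the group of $v$ nor that of $w$ is irregular.

The observations not yet accounted for are special, and there are at most nine for each irregular group. Each loses at most $16\rho$. For large $m$, the gains exceed these losses, which proves the claim.

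\subsection*{Completing the reduction}

Since $\lambda<J$, removing from $I$ a vertex with a neighbour in $I$ increases \eqref{eq:canonical}. Thus any valid clustering can be converted in polynomial time, without lowering its Silhouette, into some $z_I$ with $I$ independent. We have $n=9m|V(G)|$ and $\lambda=\Theta(\theta^2)$. A clustering within $c\theta^2$ of the maximum therefore gives an independent set of size at least
\[
\alpha(G)-nc\theta^2/\lambda\ \ge\ \alpha(G)-O(cm)\,|V(G)|.
\]
For a sufficiently small absolute constant $c$, this is at least $\alpha(G)-\gamma_0|V(G)|$. \qed

\end{document}
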